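\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\rO}{\mathrm{O}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rI}{I}
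\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Lifting Randomized Query Complexity to \\ Unidirectional Quantum Streaming Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that on a simple family of problems, multi-pass \emph{quantum} streaming algorithms can be simulated by \emph{classical} query algorithms. The stream has length~$4n^5$ and interleaves~$n$ inner products modulo two. For any function or relation~$f$ of the~$n$ results, a unidirectional $T$-pass algorithm with~$s$ qubits, using arbitrary quantum channels, yields a randomized algorithm for~$f$ with~$\rO(sT)$ queries, $2T-1$ rounds, and essentially the same error. No such theorem holds for two-party quantum communication. As a consequence, there are regular expressions of length~$\rO(n)$ for which unidirectional quantum algorithms require~$sT = \Omega(n)$, although the two-party version of the problem needs only~$\rO(\sqrt{n}\,)$ qubits.

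For algorithms that make passes in both directions we prove a weaker simulation, by conical juntas, on a longer encoding of the stream. It suffices to show that there is no generic amplitude amplification or amplitude estimation for streaming algorithms.
\end{abstract}

\section{Introduction}

\subsection{Quantum Speed-ups for Streaming Algorithms}

A streaming algorithm reads its input in a few sequential passes, with a memory much smaller than the input. It is by now well established that quantum memory can help. Early separations concerned specially designed problems~\cite{LG09,GKKRW08}. More recent ones concern triangle counting~\cite{Kal21}, maximum directed cut~\cite{KPV24}, entropy estimation~\cite{FXLGL26}, and optimization problems~\cite{WY26}. In the opposite direction, Nayak and Touchette~\cite{NT17}, answering a question of Jain and Nayak~\cite{JN14}, proved that recognizing well-parenthesized expressions of length~$N$ in~$T$ unidirectional passes takes~$\Omega(\sqrt{N}/T^3)$ qubits. Their bound holds even if the algorithm applies arbitrary channels, and so may freely discard qubits and bring in fresh ones.

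Behind these results lies a general question: \emph{which quantum speed-ups carry over to streaming?} The basic test case is amplitude amplification and estimation~\cite{BHMT02}. These give a quadratic speed-up over the repetition of \emph{any} randomized circuit or query algorithm. Suppose that a classical one-pass algorithm with logarithmic space detects some event with probability~$1/n$. Can a quantum algorithm with small space detect it in about~$\sqrt{n}$ passes?

The answer is positive in several important cases. Montanaro~\cite{Mon16} obtained quadratic savings in passes for the frequency moments~$F_0$, $F_2$ and~$F_\infty$. Hamoudi and Magniez~\cite{HM19} obtained them for estimators that are linear sketches, and hence for the higher moments. Both works point out the obstacles to a general statement. The standard reversible simulation keeps garbage for every item in the stream, and undoing a computation ordinarily requires reading the stream backwards. To our knowledge, it was not known whether these obstacles are inherent.

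The usual lower bound method cannot decide the matter. If we cut the stream in two and give the parts to two players, each player can compute reversibly on their own part. They can then run any quantum query algorithm at a cost of~$\rO(\log n)$ qubits per query~\cite{BCW98}. So even optimal round-communication trade-offs, such as the one recently proved for Disjointness by Yao and Zhou~\cite{YZ26}, leave room for a quadratic speed-up. A proof has to use the fact that the memory is small \emph{throughout} the stream.

\subsection{Overview of Results}

Let~$n \ge 2$ and~$m \eqdef 2n^4$. We view a binary stream~$x$ of length~$N \eqdef 2nm = 4n^5$ as a sequence of~$n$-bit strings, $x = a_1 b_1 a_2 b_2 \dotsb a_m b_m$. Its \emph{value} is the string~$\val(x) \in \bits^n$ given by
\[
\val(x)_r \quad \eqdef \quad \bigoplus_{t=1}^m a_t[r] \, b_t[r] \enspace .
\]
We call~$r \in [n]$ a \emph{column}. Any one column can be evaluated in a single pass with two bits of memory, apart from a position counter. Our main result is that a quantum algorithm has no better access to~$\val(x)$ than choosing some columns classically and evaluating them.

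\begin{theorem}
\label{thm-main}
For each~$z \in \bits^n$ there is a distribution~$\mu_z$ over streams with value~$z$ such that the following holds. For every unidirectional $T$-pass quantum streaming algorithm~$\cA$ with~$s$ qubits, there is a randomized query algorithm that makes at most~$256\,sT$ queries in at most~$2T-1$ rounds, and whose output on every input~$z$ is within total variation distance~$2^{-10n}$ of the output of~$\cA$ on~$x \sim \mu_z$.
\end{theorem}

The theorem holds in the general model of Ref.~\cite{NT17}, with no bound on time. It turns every randomized query lower bound into a quantum streaming lower bound, with a \emph{linear} dependence on the number of passes. Below, $\mathrm{R}(f)$ denotes bounded-error randomized query complexity.

\begin{corollary}
\label{cor-lift}
Let~$f$ be a relation on~$n$-bit inputs. Suppose a unidirectional $T$-pass quantum algorithm with~$s$ qubits computes~$f \circ \val$ with error~$\epsilon$. Then a classical, non-uniform, public-coin algorithm computes it with~$2T-1$ passes, $\rO(sT)$ bits, and error~$\epsilon + 2^{-10n}$. If~$f$ is a total or partial Boolean function and~$\epsilon \le 1/3$, then~$sT = \Omega(\mathrm{R}(f))$.
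\end{corollary}

Thus, with a constant number of passes, quantum memory saves at most constant factors on any of these problems, even when~$f$ has an exponential quantum query advantage. Taking~$f$ to be the OR function gives a bound for a basic problem in language recognition.

\begin{corollary}
\label{cor-regex}
For every~$n \ge 2$ there is a regular expression of length~$\rO(n)$ over~$\bits$ such that any bounded-error unidirectional $T$-pass quantum algorithm that tests whether a text of length~$4n^5+n-1$ matches it uses~$\Omega(n/T)$ qubits.
\end{corollary}

For these expressions and this length, $\rO(n/T + \log n)$ classical bits suffice. In contrast, if two players hold a prefix and a suffix of the text, then matching any expression of length~$\rO(n)$ reduces to Disjointness on the~$\rO(n)$ states of a nondeterministic automaton. This takes only~$\rO(\sqrt{n}\,)$ qubits of communication~\cite{AA05}.

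The direction of the passes is essential in Theorem~\ref{thm-main}: on the same streams, one backward pass implements a quantum query to~$z$ (Remark~\ref{rem-backward}). Nevertheless, backward passes do not rescue amplitude amplification.

\begin{theorem}
\label{thm-noaa}
For every~$n$ there is a classical one-pass randomized algorithm with~$\rO(\log n)$ bits, on streams of length~$\rO(n^7)$, whose acceptance probability~$p(x)$ has the following properties. Consider bounded-error quantum algorithms with~$s$ qubits and~$T$ passes, each pass in either direction.
\begin{enumerate}
\item Distinguishing~$p(x) = 0$ from~$p(x) \ge 1/n$ requires~$sT = \Omega(n)$.
\item For~$5/\sqrt{n} \le \epsilon \le 1/20$, estimating~$p(x)$ to within~$\pm\epsilon$ requires~$sT = \Omega(1/\epsilon^2)$.
\end{enumerate}
\end{theorem}

Classical repetition meets both bounds up to a logarithmic factor. So the speed-ups in Refs.~\cite{Mon16,HM19} do not extend to arbitrary streaming estimators. Theorem~\ref{thm-noaa} follows from a simulation of bidirectional algorithms by conical juntas, Theorem~\ref{thm-junta}. We do not know whether that simulation can be strengthened to one by query algorithms.

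The intuition behind Theorem~\ref{thm-main} is that of decoherence~\cite{Zur03}. To evaluate column~$r$, an algorithm has to store~$a_t[r]$ before it learns whether this bit is needed. In our streams the bit is almost never needed. As memory is limited, it must then be discarded. The discarded registers therefore reveal \emph{which} columns are being evaluated, and a superposition over columns collapses. Turning this into a proof presents several difficulties. The algorithm may encode the bits arbitrarily, store each of them only weakly, or release them slowly. It may also correlate different passes through their common input. We develop two tools to address these.

The first is a \emph{Universal Decoder Lemma}. It provides fixed measurements of the discarded registers that predict~$a_t[r]$, on average over~$t$, nearly as well as the memory could have. The same measurements work for every state of the memory, including states that arise only with exponentially small probability.

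The second is an \emph{Audit Lemma}. We apply the decoders at random places in the stream, and report the columns for which they often succeed. Only~$\rO(sT)$ columns are reported, and a column that is not reported has exponentially small influence on the algorithm. The audit touches only discarded registers, so it does not disturb later passes. The query algorithm samples the reports in order, and queries the columns that they name.

Several ingredients come from earlier work. The chain rule argument in which one conditions on discarded registers is adapted from the direct sum argument of Nayak and Touchette~\cite{NT17}, who also brought the Fawzi-Renner inequality~\cite{FR15} to bear on streaming. Minimax arguments for state-independent recovery appear in approximate error correction~\cite{BO10}. We handle multiple passes by post-selected teleportation, the standard quantum counterpart of guessing the memory state at the start of each pass. The form of our theorems follows the lifting theorems for classical communication~\cite{GLMWZ16,GPW17}, and long sums of independent updates have been used to impose structure on classical streaming algorithms~\cite{HLY19}. Quadratic speed-ups are also known to fail for faulty oracles~\cite{RS08} and for oracles without inverses~\cite{TW25}. There the limitation is built into the oracle. Here the input is classical, all operations are noiseless, and the decoherence is a consequence of the space bound.

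\paragraph{Organization.}
Section~\ref{sec-prelim} fixes notation and the models. Section~\ref{sec-reduction} describes the input distribution and reduces many passes to one. The two tools are developed in Section~\ref{sec-tools}. Theorem~\ref{thm-main} and its corollaries are proved in Section~\ref{sec-simulation}, and bidirectional algorithms are treated in Section~\ref{sec-bidirectional}.

\section{Preliminaries}
\label{sec-prelim}

Standard facts from quantum information may be found in Ref.~\cite{Wat18}. All registers are finite dimensional, and~$\log$ is to base two. We write~$e_r$ for the~$n$-bit string whose only~$1$ is in position~$r$. For~$I \subseteq [n]$, the string~$z|_I$ agrees with~$z$ on~$I$ and is zero elsewhere.

\subsection{Distance Measures}

We write~$\norm{\cdot}_1$ for the trace norm. Channels do not increase the trace norm of a Hermitian operator. The next fact follows from the spectral decomposition and the triangle inequality.

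\begin{lemma}
\label{lem-pure}
Let~$\Lambda_w$ be linear maps on operators, and let~$c_w \ge 0$. If~$\sum_w c_w \norm{\Lambda_w(\psi)}_1 \le c$ for every pure state~$\psi$, then~$\sum_w c_w \norm{\Lambda_w(X)}_1 \le c \norm{X}_1$ for every Hermitian~$X$.
\end{lemma}

\paragraph{Bias.}
Let~$A$ be a uniformly random bit, and let register~$Q$ be in state~$\omega_c$ when~$A = c$. We define
\[
\bias(A:Q) \quad \eqdef \quad \tfrac12 \norm{\omega_0 - \omega_1}_1
\quad = \quad \max_{-\bI \preceq O \preceq \bI} \E \left[ (-1)^A \Tr(O \omega_A) \right] \enspace .
\]
Bias does not increase when a channel is applied to~$Q$.

\paragraph{Diamond Norm.}
The diamond norm~$\norm{\cdot}_\diamond$ is submultiplicative under composition. For a map that preserves Hermiticity, it is attained on a pure state with a reference register of the same size as the input. We use the following result of Kretschmann, Schlingemann, and Werner~\cite{KSW08}.

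\begin{lemma}
\label{lem-ksw}
Any two channels~$\cC_0, \cC_1$ on the same register have Stinespring isometries~$U_0, U_1$ with a common environment such that~$\norm{U_0 - U_1}^2 \le \norm{\cC_0 - \cC_1}_\diamond$, where~$\norm{\cdot}$ is the operator norm.
\end{lemma}

\subsection{Information Measures}

We write~$\rI(A:Q)$ for mutual information, and~$\rI(A:Q \,|\, G) = \rI(AG:Q) - \rI(G:Q)$ for conditional mutual information. We use the data processing inequality and the bound~$\rI(G:Q) \le 2 \log \dim Q$.

\paragraph{Random Access Codes.}
The following is a standard form of the bound on random access codes~\cite{ANTV02}.

\begin{lemma}
\label{lem-rac}
Let~$A$ be a uniformly random bit string, encoded in a register~$Q$ of~$\sigma$ qubits. Then
\[
\sum_r \bias(A[r]:Q)^2 \quad \le \quad 2\sigma \enspace .
\]
\end{lemma}
\begin{proof}
The Pinsker inequality gives~$\bias(A[r]:Q)^2 \le (2\ln 2) \rI(A[r]:Q)$. The bits of~$A$ are independent, so~$\sum_r \rI(A[r]:Q) \le \rI(A:Q) \le \sigma$.
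\end{proof}

\paragraph{Fawzi-Renner Inequality.}
For every state~$\omega^{AGQ}$ there is a channel~$\cR$ from~$G$ to~$GQ$ such that~$\rI(A:Q \,|\, G) \ge -2 \log \mathrm{F}(\omega^{AGQ}, \cR(\omega^{AG}))$, where~$\mathrm{F}(\rho,\tau) = \norm{\sqrt{\rho}\sqrt{\tau}}_1$~\cite{FR15}. We need one consequence of this.

\begin{lemma}
\label{lem-fr}
If~$A$ is a uniformly random bit, then~$\bias(A:GQ) \le \bias(A:G) + 2\sqrt{\rI(A:Q \,|\, G)}$.
\end{lemma}
\begin{proof}
Let~$\delta \eqdef \rI(A:Q \,|\, G)$. By the Fuchs-van de Graaf inequality,
\[
\frac12 \sum_{c \in \bits} \norm{\omega_c^{GQ} - \cR(\omega_c^G)}_1
\quad = \quad \norm{\omega^{AGQ} - \cR(\omega^{AG})}_1
\quad \le \quad 2\sqrt{1 - 2^{-\delta}} \quad \le \quad 2\sqrt{\delta} \enspace .
\]
The claim follows from the triangle inequality, since~$\frac12 \norm{\cR(\omega_0^G) - \cR(\omega_1^G)}_1 \le \bias(A:G)$.
\end{proof}

\subsection{Query Complexity}

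In each \emph{round}, a randomized query algorithm chooses a set of coordinates of its input~$z \in \bits^n$, based on its coins and on earlier answers, and learns their values. A \emph{conical junta} of degree~$d$ is a non-negative linear combination of conjunctions of at most~$d$ literals. The acceptance probability of an algorithm that makes at most~$d$ queries is a conical junta of degree~$d$.

\subsection{Quantum Streaming Algorithms}
\label{sec-model}

A unidirectional $T$-pass algorithm with space~$s \ge 1$ has a workspace of~$s$ qubits, which starts in a fixed state. On reading the letter~$c$ at position~$i$ in pass~$p$, it applies an arbitrary channel~$\cA_{p,i,c}$ to the workspace. Its output is the outcome of a final measurement, with finitely many possible outcomes. This includes the model of Ref.~\cite{NT17}, as we also let the channels depend on the position. In a \emph{bidirectional} algorithm, each pass is designated in advance as a forward or a backward pass. We allow public coins, i.e., mixtures of such algorithms. The simulations we prove are preserved under mixtures, so we fix the coins in the proofs.

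For the analysis, we replace each channel~$\cA_{p,i,c}$ by a Stinespring isometry. It produces the new workspace and a \emph{discarded register}, which the algorithm never touches again. We choose the isometries so that the discarded register includes a qubit in state~$\ket{c}$. Thus the discarded registers contain a copy of every letter that has been read.

\section{Reduction from Many Passes to One}
\label{sec-reduction}

If~$256\,sT \ge n$, then Theorem~\ref{thm-main} holds trivially, as we may query all of~$z$. Until the end of its proof we therefore fix an algorithm~$\cA$ with
\begin{equation}
\label{eq-small}
256\,sT \quad < \quad n \enspace .
\end{equation}

\subsection{The Input Distribution}

We call a pair~$a_t b_t$ a \emph{block}, and group the blocks into \emph{segments} of~$n$ consecutive blocks. The stream consists of two \emph{halves}, each with~$M \eqdef n^3$ segments. The value of a segment or of a half is defined in the same way as that of the stream.

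Under the distribution~$\mu$ the segments are independent, and each is generated as follows. We number its blocks from~$1$ to~$n$. The strings~$a_1, \dotsc, a_n$ are independent and uniformly random. Independently of them,
\begin{itemize}
\item[--] with probability~$1/2$ the segment is \emph{idle}: $b_t = 0^n$ for every~$t$;
\item[--] otherwise, we pick~$(t,r) \in [n] \times [n]$ uniformly at random, and set~$b_t = e_r$ and~$b_{t'} = 0^n$ for~$t' \ne t$. We say that the segment is \emph{active on~$r$}. Its value is~$a_t[r] \, e_r$.
\end{itemize}
The distribution~$\mu_z$ is~$\mu$ conditioned on~$\val(x) = z$.

\subsection{Running the Passes Side by Side}

A run of~$\cA$ has~$2T$ \emph{stages}. In stage~$2(p-1)+h$, with~$p \in [T]$ and~$h \in \set{1,2}$, it reads half~$h$ for the~$p$th time.

For~$0 \le p \le T$ we define a one-pass process~$\cB_{h,p}$ on half~$h$. It has~$p$ copies of the workspace, each initially maximally entangled with its own~$s$-qubit reference register. On reading a letter, it applies the isometry of pass~$p'$ to copy~$p'$, for every~$p' \le p$. So~$\cB_{h,p}$ has a workspace of~$ps$ qubits, and discards the same registers as the first~$p$ passes of~$\cA$ discard on half~$h$. We call its final workspace, together with the references, its \emph{result}.

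\begin{lemma}
\label{lem-wiring}
Suppose that the first~$i$ stages read half~$1$ exactly~$p_1$ times and half~$2$ exactly~$p_2$ times. Let~$\set{E_y}$ be a measurement of the workspace after stage~$i$. There are operators~$K_y \succeq 0$ on the results of~$\cB_{1,p_1}$ and~$\cB_{2,p_2}$, with~$\sum_y K_y \preceq 4^{si} \, \bI$, such that for every stream~$x$ and every operator~$\Pi$ on the discarded registers,
\[
\Tr \left[ (E_y \otimes \Pi) \, \rho_x \right] \quad = \quad \Tr \left[ (K_y \otimes \Pi) (\tau_{1,x} \otimes \tau_{2,x}) \right] \enspace .
\]
Here~$\rho_x$ is the state of~$\cA$ after stage~$i$, and~$\tau_{h,x}$ is the final state of~$\cB_{h,p_h}$, both including the discarded registers.
\end{lemma}

This is post-selected teleportation; a proof is included in Appendix~\ref{app-wiring}. The factor~$4^{si}$ is the reason that we need exponentially small errors in what follows.

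\section{Key Technical Tools}
\label{sec-tools}

\subsection{Universal Decoder Lemma}

Consider a one-pass process with a workspace~$W$ of~$\sigma$ qubits, given by isometries as in Section~\ref{sec-model}. Suppose it reads a random idle segment~$A_1 0^n A_2 0^n \dotsb A_n 0^n$. Let~$W_t$ denote the workspace just after~$A_t$ has been read. Let~$G_t$ denote all the registers discarded from that moment until the end of the segment, and~$G_0$ all those discarded in the segment. Note that~$G_{t-1}$ contains both~$G_t$ and a copy of~$A_t$.

Suppose~$W$ and a reference register~$R$ start in a pure state~$\psi$. We measure how well the process stores column~$r$ by
\[
\beta_r(\psi) \quad \eqdef \quad \frac1n \sum_{t=1}^n \bias(A_t[r] : W_t R) \enspace .
\]

\begin{definition}
A \emph{decoder} for column~$r$ is a sequence~$O = (O_1, \dotsc, O_n)$, where~$O_t$ acts on~$G_t$ and~$-\bI \preceq O_t \preceq \bI$. To run it, we pick~$t \in [n]$ uniformly at random, and measure~$G_t$ with the operators~$(\bI \pm O_t)/2$ to get an outcome~$\pm 1$. The \emph{score} is this outcome times~$(-1)^{A_t[r]}$. We denote the expected score by~$\alpha_O(\xi)$, where~$\xi$ is the initial state of~$W$.
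\end{definition}

\begin{lemma}[Universal Decoder]
\label{lem-decoder}
Suppose~$\sigma \le n/256$. For every column~$r$ there is a decoder~$O$ such that, for every register~$R$ and every pure state~$\psi$ of~$WR$,
\[
\beta_r(\psi) \quad \le \quad \alpha_O(\psi^W) + \frac14 \enspace .
\]
\end{lemma}

\begin{proof}
Purifications are related by isometries on~$R$, so~$\beta_r(\psi)$ depends only on~$\xi \eqdef \psi^W$. We write it as~$\beta_r(\xi)$.

We first find a decoder for a fixed~$\xi$. Take~$R$ to have~$\sigma$ qubits, and let~$W'$ be the workspace at the end of the segment. The map from~$W_t$ to~$G_t W'$ is a mixture of isometries indexed by the later letters. These letters are independent of~$A_1, \dotsc, A_t$, and they are recorded in~$G_t$. The map therefore preserves the trace norm. Together with Lemma~\ref{lem-fr}, this gives
\begin{equation}
\label{eq-recover}
\bias(A_t[r] : W_t R) \quad = \quad \bias(A_t[r] : G_t W' R) \quad \le \quad \bias(A_t[r] : G_t) + 2\sqrt{\delta_t} \enspace ,
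\end{equation}
where~$\delta_t \eqdef \rI(A_t[r] : W'R \,|\, G_t)$. By data processing, $\delta_t \le \rI(G_{t-1} : W'R) - \rI(G_t : W'R)$. The sum telescopes, so
\[
\sum_{t=1}^n \delta_t \quad \le \quad \rI(G_0 : W'R) \quad \le \quad 4\sigma \enspace .
\]
By concavity of the square root, the average of~$2\sqrt{\delta_t}$ is at most~$4\sqrt{\sigma/n} \le 1/4$. We choose~$O_t$ to attain~$\bias(A_t[r]:G_t)$, and average Eq.~\eqref{eq-recover} over~$t$. This shows that
\[
\max_\xi \; \min_O \; \big( \beta_r(\xi) - \alpha_O(\xi) \big) \quad \le \quad \frac14 \enspace .
\]

It remains to exchange the maximum and the minimum. Both range over compact convex sets, and~$\alpha_O(\xi)$ is linear in each argument. The function~$\beta_r$ is continuous, as may be seen by using the canonical purification. It is also concave. Indeed, let~$\xi = \sum_j \lambda_j \xi_j$, and let~$\psi_j$ purify~$\xi_j$. Then~$\sum_j \sqrt{\lambda_j} \ket{\psi_j}\ket{j}$ purifies~$\xi$. Measuring~$j$ is a channel on the reference, so~$\beta_r(\xi) \ge \sum_j \lambda_j \beta_r(\xi_j)$. The minimax theorem for continuous concave-convex functions~\cite{Sio58} completes the proof.
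\end{proof}

On the other hand, decoders cannot do well on many columns from the same initial state.

\begin{lemma}
\label{lem-capacity}
Let~$O^1, \dotsc, O^k$ be decoders for~$k$ distinct columns. For every state~$\xi$, we have~$\sum_{u=1}^k \alpha_{O^u}(\xi) \le \sqrt{2\sigma k}$.
\end{lemma}
\begin{proof}
The register~$G_t$ is obtained from~$W_t$ by a channel that does not depend on~$A_t$. So the expected score of a decoder for column~$r$ is at most the average over~$t$ of~$\bias(A_t[r]:W_t)$. For each~$t$, these biases sum to at most~$\sqrt{2\sigma k}$ over the~$k$ columns, by Lemma~\ref{lem-rac} and the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Audit Lemma}
\label{sec-audit}

For each half~$h$, each segment in it, and each~$(p,r) \in [T] \times [n]$, we fix the decoder for column~$r$ that Lemma~\ref{lem-decoder} gives for the process~$\cB_{h,p}$ on that segment. The lemma applies by Eq.~\eqref{eq-small}. Let
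\[
\kappa \quad \eqdef \quad \frac{1}{2nT} \enspace , \qquad \text{and} \qquad \eta \quad \eqdef \quad 2^{-20n} \enspace .
\]
By Eq.~\eqref{eq-small} we have~$n > 256$ and~$\kappa M \ge 128\,n$.

\begin{definition}
In an \emph{audit}, each segment receives an independent, uniformly random \emph{label}~$(p,r) \in [T] \times [n]$. If the segment is idle, its score is obtained by running the decoder associated with its label. If it is active, its score is~$0$. Let~$S_{h,p,r}$ be the total score of the segments in half~$h$ with label~$(p,r)$. The \emph{report} for half~$h$ and pass~$p$ is the set
\[
I_{h,p} \quad \eqdef \quad \set{ r \in [n] \;:\; S_{h,p,r} \ge \kappa M/4 } \enspace .
\]
We also set~$I_{h,0} \eqdef \emptyset$.
\end{definition}

At most one decoder is run per segment, so the reports have a well-defined joint distribution. The sequence~$o = (I_{h,1}, \dotsc, I_{h,p})$ is the outcome of a measurement of the registers discarded on half~$h$ in the first~$p$ passes. It is thus defined both for~$\cA$ and for~$\cB_{h,p}$.

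Run~$\cB_{h,p}$ on a half drawn from~$\mu$, and audit it. Let~$J_{h,p}(o,q)$ be the subnormalized state of the result on the event that the reports are~$o$ and the half has value~$q$. Its trace is the probability of this event.

\begin{lemma}[Audit]
\label{lem-audit}
The following hold for each half~$h$.
\begin{enumerate}
\item In the process~$\cB_{h,T}$, the probability that~$\left| I_{h,1} \cup \dotsb \cup I_{h,T} \right| \ge 128\,sT$ is at most~$\eta$.
\item For every~$0 \le p \le T$ and every column~$r$,
\begin{equation}
\label{eq-influence}
\sum_{o \,:\, r \notin I_{h,p}} \;\; \sum_{q \in \bits^n} \norm{ J_{h,p}(o,q) - J_{h,p}(o, q \oplus e_r) }_1 \quad \le \quad 2\eta \enspace .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of part 1]
Let~$k \eqdef 128\,sT$, and fix a set~$U$ of~$k$ labels with distinct columns. Let~$Y_j$ be the score of the~$j$th segment if its label is in~$U$, and~$0$ otherwise.

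Condition on the letters, labels, and scores of the first~$j-1$ segments. The workspace is then in some state~$\xi$, and the letters and label of segment~$j$ are independent of it. For each~$u \in U$, the segment is idle with label~$u$ with probability~$\kappa$. Let~$\alpha_u$ be its expected score in that case. A decoder for~$\cB_{h,p}$ is also a decoder for~$\cB_{h,T}$, one that ignores the registers of the later passes. So Lemma~\ref{lem-capacity} gives~$\sum_u \alpha_u \le \sqrt{2sTk} = k/8$. The conditional expectation of~$\mathrm{e}^{Y_j/8}$ is therefore
\[
1 + \kappa \sum_{u \in U} \left( \cosh\tfrac18 - 1 + \alpha_u \sinh\tfrac18 \right)
\quad \le \quad 1 + \kappa k \left( \cosh\tfrac18 - 1 + \tfrac18 \sinh\tfrac18 \right)
\quad \le \quad \mathrm{e}^{0.0235\,\kappa k} \enspace .
\]
By the Markov inequality and~$\kappa M \ge 128\,n$,
\[
\Pr \Big[ \sum_{j=1}^M Y_j \ge k \kappa M/4 \Big] \quad \le \quad \mathrm{e}^{(0.0235 - 1/32) \, k \kappa M} \quad \le \quad \mathrm{e}^{-0.99\,kn} \enspace .
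\]
If at least~$k$ columns are reported, then this event occurs for some~$U$. There are at most~$(nT)^k \le \mathrm{e}^{0.49\,kn}$ choices for~$U$. The union bound gives a probability of at most~$\mathrm{e}^{-kn/2} \le \eta$.
\end{proof}

\begin{proof}[Proof of part 2]
If~$p = 0$, then~$J_{h,0}$ is just the distribution of the value of the half. Conditioned on some segment being active on~$r$, this distribution is invariant under flipping coordinate~$r$. So the left side of Eq.~\eqref{eq-influence} is at most~$2(1 - 1/(2n))^M \le 2\eta$.

Now fix~$p \ge 1$ and~$r$. The \emph{summary}~$w$ of a segment consists of
\begin{itemize}
\item[--] its label~$(p',r')$,
\item[--] its score, if~$p' \le p$, and
\item[--] its value, with coordinate~$r$ omitted.
\end{itemize}
Let~$Y(w)$ be the score if the label is~$(p,r)$, and~$0$ otherwise.

Let~$\Lambda_{j,w,c}$ be the completely positive map that describes the evolution of the workspace and references over segment~$j$, on the event that the summary is~$w$ and the omitted coordinate is~$c$. The map includes the probability of the event, so that the sum over~$w$ and~$c$ is a channel. Define~$\Lambda_{j,w} \eqdef \Lambda_{j,w,0} - \Lambda_{j,w,1}$. For a sequence of summaries~$\mathbf{w} = (w_1, \dotsc, w_M)$, define
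\[
X_{\mathbf{w}} \quad \eqdef \quad \Lambda_{M,w_M} \circ \dotsb \circ \Lambda_{1,w_1} (\phi) \enspace ,
\qquad \text{and} \qquad
S(\mathbf{w}) \quad \eqdef \quad \sum_{j=1}^M Y(w_j) \enspace ,
\]
where~$\phi$ is the initial state of~$\cB_{h,p}$. Note that~$S(\mathbf{w}) = S_{h,p,r}$.

The sequence~$\mathbf{w}$ determines the reports~$o$, and every coordinate of the value~$q$ other than~$q_r$. The bit~$q_r$ is the parity of the omitted coordinates. Since the segments are independent, $J_{h,p}(o,q) - J_{h,p}(o, q \oplus e_r)$ equals~$(-1)^{q_r}$ times the sum of~$X_{\mathbf{w}}$ over the sequences consistent with~$o$ and~$q$. Hence the left side of Eq.~\eqref{eq-influence} is at most
\begin{equation}
\label{eq-tilt}
2 \sum_{\mathbf{w} \,:\, S(\mathbf{w}) < \kappa M/4} \norm{X_{\mathbf{w}}}_1
\quad \le \quad 2 \cdot 2^{\kappa M/4} \sum_{\mathbf{w}} 2^{-S(\mathbf{w})} \norm{X_{\mathbf{w}}}_1 \enspace .
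\end{equation}

We claim that for every segment~$j$ and every pure state~$\psi$ of the workspace and references,
\begin{equation}
\label{eq-step}
\sum_w 2^{-Y(w)} \norm{\Lambda_{j,w}(\psi)}_1 \quad \le \quad 1 - \frac{5\kappa}{16} \enspace .
\end{equation}
Let~$\beta \eqdef \beta_r(\psi)$, and let~$\alpha$ be the expected score on~$\psi$ of the decoder with label~$(p,r)$. By Lemma~\ref{lem-decoder}, $\beta \le \alpha + 1/4$. We split each map~$\Lambda_{j,w}$ according to three disjoint events, and bound their contributions separately using the triangle inequality.
\begin{enumerate}
\item[(a)] \emph{The segment is idle and has label~$(p,r)$.} This has probability~$\kappa$. The score is~$\pm 1$ with probability~$(1 \pm \alpha)/2$, so the contribution is~$\kappa \left( \frac54 - \frac34 \alpha \right)$.

\item[(b)] \emph{The segment is active on~$r$.} This has probability~$1/(2n) = T\kappa$. Here~$Y = 0$, and the summary is determined by the label, which is independent of the letters. Suppose~$b_t = e_r$. Up to the end of~$a_t$, the letters are distributed exactly as in an idle segment. The state at that point, multiplied by~$(-1)^{a_t[r]}$ and averaged over the letters, thus has trace norm~$\bias(A_t[r] : W_t R)$. The rest of the segment applies a channel that does not depend on~$a_1, \dotsc, a_t$. Averaging over~$t$, the contribution is at most~$T\kappa\beta$.

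\item[(c)] \emph{Neither of the above.} Here~$Y = 0$, and the contribution is at most the probability~$1 - \kappa - T\kappa$.
\end{enumerate}
Since~$\beta \le 1$, we have~$T(1-\beta) \ge \frac34 (1-\beta) \ge \frac34 \left( \frac34 - \alpha \right)$. The total is therefore at most
\[
1 + \kappa \left( \tfrac14 - \tfrac34 \alpha \right) - \tfrac34 \kappa \left( \tfrac34 - \alpha \right) \quad = \quad 1 - \frac{5\kappa}{16} \enspace ,
\]
which proves Eq.~\eqref{eq-step}.

By Lemma~\ref{lem-pure}, Eq.~\eqref{eq-step} extends to all Hermitian operators of unit trace norm. We apply it to the~$M$ segments in turn. The right side of Eq.~\eqref{eq-tilt} is then at most~$2 \cdot 2^{\kappa M/4} \, \mathrm{e}^{-5\kappa M/16} \le 2\,\mathrm{e}^{-\kappa M/8} \le 2\,\mathrm{e}^{-16n} \le 2\eta$.
\end{proof}

\section{Simulation by a Classical Query Algorithm}
\label{sec-simulation}

\subsection{Relating the Reports to the Value of the Stream}

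We return to the actual run of~$\cA$. Draw~$x \sim \mu$, run~$\cA$, and audit the discarded registers. The audit does not affect the joint distribution of~$x$ and the output. For a stage~$i = 2(p-1)+h < 2T$, let~$o_i \eqdef I_{h,p}$. Let~$o_{2T}$ be the output of~$\cA$, and let~$o_0 \eqdef \emptyset$. For~$0 \le i \le 2T$, write~$o_{\le i} = (o_1, \dotsc, o_i)$, and define
\[
P_i(o_{\le i}, z) \quad \eqdef \quad 2^n \, \Pr \left[ \, o_{\le i} \text{ is observed, and } \val(x) = z \, \right] \enspace .
\]
In particular, $P_0(z) = 2^n \Pr[\val(x) = z]$. We show that~$P_i$ essentially depends only on the coordinates of~$z$ named in the \emph{previous} report. Let~$\gamma \eqdef 2^{-17n}$.

\begin{lemma}
\label{lem-local}
For every~$i \in [2T]$ and every~$z \in \bits^n$,
\[
\sum_{o_{\le i}} \left| P_i(o_{\le i}, z) - P_i \big( o_{\le i}, \, z|_{o_{i-1}} \big) \right| \quad \le \quad \gamma \enspace .
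\]
\end{lemma}

\begin{proof}
The later stages do not affect~$o_{\le i}$, so we may stop the algorithm after stage~$i$. Let~$h$ be the half that is \emph{not} read in stage~$i$, and suppose it has been read~$p$ times so far. Then~$o_{i-1} = I_{h,p}$. (For~$i = 1$ this holds with~$p = 0$.) Let~$h'$ be the other half, and suppose it has been read~$p'$ times. Write~$J \eqdef J_{h,p}$ and~$J' \eqdef J_{h',p'}$, and let~$o$ and~$o'$ range over the corresponding sequences of reports.

We apply Lemma~\ref{lem-wiring}, with the output measurement if~$i = 2T$, and with the trivial measurement otherwise. The letters and labels of the two halves are independent, and the value of the stream is the sum of their values. So~$2^n$ times the probability of reports~$o, o'$, outcome~$y$, and value~$v$ is
\begin{equation}
\label{eq-product}
P(o,o',y,v) \quad \eqdef \quad 2^n \sum_q \Tr \left[ K_y \left( J(o, v \oplus q) \otimes J'(o',q) \right) \right] \enspace .
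\end{equation}
This is~$P_i$, except that for~$i = 2T$ it also includes the last report~$I_{2,T}$. By the triangle inequality, it suffices to prove the claim for~$P$.

For Hermitian~$X$ we have~$\sum_y |\Tr(K_y X)| \le 4^{si} \norm{X}_1$. Also, $\sum_{o',q} \Tr J'(o',q) = 1$. Part~2 of the Audit Lemma thus gives, for every~$r$,
\[
\sum_{o \,:\, r \notin I_{h,p}} \; \sum_{o',y} \; \sum_{v \in \bits^n} \left| P(o,o',y,v) - P(o,o',y, v \oplus e_r) \right|
\quad \le \quad 2^n \, 4^{2sT} \cdot 2\eta \enspace .
\]
For each~$o$, we can get from~$z$ to~$z|_{I_{h,p}}$ by flipping coordinates outside~$I_{h,p}$ one at a time, each at most once. The change caused by flipping coordinate~$r$ is one of the terms above. Summing over~$r$, the total is at most~$n \, 2^n \, 4^{2sT} \cdot 2\eta \le \gamma$, by Eq.~\eqref{eq-small}.
\end{proof}

\subsection{The Query Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
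On input~$z$, the query algorithm does the following for~$i = 1, \dotsc, 2T$.
\begin{enumerate}
\item It queries the coordinates in~$o_{i-1}$ that it has not yet queried.
\item It samples~$o_i$ with probability proportional to~$\widetilde{P}_i(o_{\le i}) \eqdef P_i(o_{\le i}, \, z|_{o_{i-1}})$. If all these weights are zero, it picks a fixed value for~$o_i$.
\end{enumerate}
It then outputs~$o_{2T}$. The functions~$P_i$ depend only on~$\cA$, so the weights are determined by the answers to the queries. Since~$o_0$ is empty, there are at most~$2T-1$ rounds.

Fix~$z$, and abbreviate~$P_i(\cdot,z)$ as~$P_i$. Let~$\pi_i$ be the distribution of~$o_{\le i}$ in the query algorithm, and let~$d_i \eqdef \norm{\pi_i - P_i}_1$. By Lemma~\ref{lem-local} with~$i = 1$, we have~$|P_0(v) - P_0(0^n)| \le \gamma$ for every~$v$. The average of~$P_0(v)$ over~$v$ is~$1$. Hence~$d_0 = |1 - P_0(z)| \le 2\gamma$.

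Let~$\Theta_i$ be the stochastic map that extends~$o_{\le i-1}$ to~$o_{\le i}$ in step~2. Let~$\widehat{P}_{i-1}$ be the result of summing~$\widetilde{P}_i$ over~$o_i$. Then~$\Theta_i \widehat{P}_{i-1} = \widetilde{P}_i$. By Lemma~\ref{lem-local}, $\|\widehat{P}_{i-1} - P_{i-1}\|_1 \le \|\widetilde{P}_i - P_i\|_1 \le \gamma$. Therefore
\[
d_i \quad \le \quad \big\| \Theta_i (\pi_{i-1} - \widehat{P}_{i-1}) \big\|_1 + \big\| \widetilde{P}_i - P_i \big\|_1 \quad \le \quad d_{i-1} + 2\gamma \enspace ,
\]
and~$d_{2T} \le (4T+2)\gamma$. Under~$\mu_z$, the sequence~$o_{\le 2T}$ has distribution~$P_{2T}/P_0(z)$, which is at~$\ell_1$ distance~$d_0$ from~$P_{2T}$. So the two outputs are within total variation distance~$(2T+2)\gamma$.

It remains to bound the number of queries. Call~$o_{\le 2T}$ \emph{large} if its reports together name more than~$256\,sT$ columns. In that case, the reports for one of the two halves name at least~$128\,sT$ columns. By Eq.~\eqref{eq-product} and part~1 of the Audit Lemma, the large sequences have total weight at most~$2^n \, 4^{2sT} \cdot 2\eta \le \gamma$ under~$P_{2T}$. Their probability under~$\pi_{2T}$ is thus at most~$(4T+3)\gamma$. We make the algorithm stop, with an arbitrary output, whenever it is about to exceed~$256\,sT$ queries. The total variation distance is then at most~$(6T+5)\gamma \le 2^{-10n}$.
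\end{proof}

\subsection{Lower Bounds on Space}

\begin{proof}[Proof of Corollary~\ref{cor-lift}]
Every stream in the support of~$\mu_z$ has value~$z$. So Theorem~\ref{thm-main} gives a query algorithm for~$f$ with error~$\epsilon + 2^{-10n}$ on every input. For Boolean~$f$ and~$\epsilon \le 1/3$, a constant number of repetitions restores the error to~$1/3$, and so~$\mathrm{R}(f) = \rO(sT)$.

A classical streaming algorithm can carry out each round of queries in one pass. For each queried column~$r$ it keeps two bits: the running parity, and the most recent bit~$a_t[r]$. The columns to be queried are determined by the public coins and the earlier answers.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-regex}]
We write~`$+$' for union and~$\lambda$ for the empty string. Exponents abbreviate repetitions that are written out in full. Let
\[
\mathsf{D} \eqdef (0+1)^{n-1}, \qquad
\mathsf{S} \eqdef (\lambda+0+1)^{n-1}, \qquad
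\mathsf{P} \eqdef 1\mathsf{D}1\mathsf{D}, \qquad
\mathsf{Q} \eqdef 0\mathsf{D}(0+1)\mathsf{D} + 1\mathsf{D}0\mathsf{D} \enspace .
\]
The expression is~$\mathsf{S} \, \mathsf{Q}^* \mathsf{P} \, (\mathsf{Q} + \mathsf{P}\mathsf{Q}^*\mathsf{P})^* \, \mathsf{S}$, which has length~$\rO(n)$.

Consider a text that consists of a stream~$x$ of length~$2nm$, followed by any~$n-1$ letters. Both~$\mathsf{P}$ and~$\mathsf{Q}$ match only strings of length~$2n$. So in any match, the two copies of~$\mathsf{S}$ together cover exactly~$n-1$ letters. Suppose the first covers~$r-1$ of them. The middle part then splits into~$m$ pieces of length~$2n$. The~$t$th piece matches~$\mathsf{P}$ if~$a_t[r] \, b_t[r] = 1$, and matches~$\mathsf{Q}$ otherwise. The expression requires an odd number of pieces of the first kind. Hence the text matches if and only if~$\val(x) \ne 0^n$. The OR function has randomized query complexity~$\Omega(n)$, and the claim follows from Corollary~\ref{cor-lift}.
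\end{proof}

The matching classical algorithm evaluates~$\lceil n/T \rceil$ columns in each pass.

\begin{remark}
\label{rem-backward}
In every stream in the support of~$\mu$, each~$b_t$ has at most one~$1$. On such streams, a \emph{backward} pass implements the quantum query~$\ket{r}\ket{c} \mapsto \ket{r}\ket{c \oplus \val(x)_r}$ with~$\rO(\log n)$ qubits. On reading~$b_t = e_k$, we store~$k$ classically. When~$a_t[k]$ arrives, we add it to~$c$, controlled on~$r = k$. We then erase~$k$, which is independent of the query registers. So the same stream serves as a quantum oracle in one direction, and only as a classical oracle in the other.
\end{remark}

\section{A Lower Bound for Bidirectional Algorithms}
\label{sec-bidirectional}

We now encode the letters of the stream so that they are easy to read forwards and hard to read backwards. Let~$n'$ be the least power of two that is at least~$n$. A \emph{look-up} consists of an index~$j \in [n']$, written in binary, followed by a table~$c \in \bits^{n'}$. A \emph{codeword} is a sequence of~$\ell \eqdef 20n$ look-ups, and it encodes the parity of the~$\ell$ bits~$c[j]$. A uniformly random codeword encodes a uniformly random bit.

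To sample from the distribution~$\mu'_z$, we draw~$x \sim \mu_z$ and replace each letter by an independent, uniformly random codeword that encodes it. The resulting stream has length~$\rO(n^7)$. We define the value of any sequence of~$N$ codewords as that of the decoded stream. Any one coordinate of the value can be computed deterministically in a forward pass with~$\rO(\log n)$ bits.

\begin{theorem}
\label{thm-junta}
For every bidirectional $T$-pass quantum streaming algorithm with~$s$ qubits, there is a conical junta~$g$ of degree at most~$512\,sT$ such that, for every~$z$, the algorithm accepts a stream drawn from~$\mu'_z$ with probability within~$2^{-n}$ of~$g(z)$.
\end{theorem}

\begin{proof}
Every non-negative function on~$\bits^n$ is a conical junta of degree~$n$, so we may assume~$512\,sT < n$.

Run each of the~$T$ passes on its own workspace, initially maximally entangled with a reference. On an encoded stream~$x'$, let~$F_{x'}$ and~$B_{x'}$ be the final states of the workspaces and references of the forward and the backward passes, respectively. The proof of Lemma~\ref{lem-wiring}, with whole passes as stages, gives an operator~$K$ with~$0 \preceq K \preceq 4^{sT} \bI$ such that the acceptance probability is~$\Tr[K (F_{x'} \otimes B_{x'})]$. We construct a \emph{forward}, one-pass algorithm that reads the \emph{decoded} stream~$x$, and approximately prepares the average of~$F_{x'} \otimes B_{x'}$ over the encodings~$x'$ of~$x$.

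\paragraph{The backward passes cannot decode.}
Let~$W$ be the joint workspace of the backward passes, with~$\sigma \le sT$ qubits, and let~$R$ be its reference. Let~$\cC_{i,w}$ be the channel applied to~$W$ when the~$i$th codeword is~$w$. Let~$\overline{\cC}_{i,y}$ be its average over the codewords that encode the bit~$y$.

The map~$\frac12 (\overline{\cC}_{i,0} - \overline{\cC}_{i,1})$ is a composition of~$\ell$ maps, one for each look-up. A backward pass reads the table before the index. So each of these maps has the form~$\E_{j,c} \left[ (-1)^{c[j]} \, \Psi_j \circ \Phi_c \right]$ for some channels~$\Psi_j$ and~$\Phi_c$. On a pure state of~$WR$, its output has trace norm at most~$\E_j \bias(c[j] : WR)$, with the bias taken after~$\Phi_c$ is applied. By Lemma~\ref{lem-rac}, this is at most~$\sqrt{4\sigma/n'} \le 1/2$. Hence~$\| \overline{\cC}_{i,0} - \overline{\cC}_{i,1} \|_\diamond \le 2^{1-\ell}$. By Lemma~\ref{lem-ksw}, the two channels have Stinespring isometries~$U_{i,0}, U_{i,1}$ from~$W$ to~$W E_i$ with~$\norm{U_{i,0} - U_{i,1}} \le 2^{(1-\ell)/2}$.

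Let~$\ket{\Gamma_x}$ be the state of~$W E_1 \dotsb E_N R$ obtained by applying~$U_{N,x_N}, \dotsc, U_{1,x_1}$, in this order, to the maximally entangled state of~$WR$. Let~$\Gamma \eqdef \Gamma_{0^N}$. Replacing the isometries one at a time, we get for every~$x$ that
\begin{equation}
\label{eq-gamma}
\norm{\Gamma_x - \Gamma}_1 \quad \le \quad 2N \cdot 2^{(1-\ell)/2} \quad \le \quad 2^{-9n} \enspace .
\end{equation}

\paragraph{Sampling the encoding.}
Any decomposition of a channel into a sum of completely positive maps is induced by a measurement of the environment of any of its Stinespring isometries~\cite{Wat18}. So for each~$i$ and~$y$ there is a measurement~$\set{\Pi_{i,y,w}}_w$ of~$E_i$ such that, for all~$\rho$,
\[
\Tr_{E_i} \left[ \Pi_{i,y,w} \, U_{i,y} \, \rho \, U_{i,y}^\dagger \right] \quad = \quad \Pr[w \,|\, y] \;\, \cC_{i,w}(\rho) \enspace .
\]
Suppose we start with~$\Gamma_x$ and measure each~$E_i$ with the measurement for~$y = x_i$. Then the outcomes form a uniformly random encoding~$x'$ of~$x$, and~$WR$ is left in the state~$B_{x'}$.

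\paragraph{The forward algorithm.}
For~$0 \le i \le N$, the state~$\Gamma$ has Schmidt rank at most~$2^\sigma$ between~$W E_1 \dotsb E_i$ and~$E_{i+1} \dotsb E_N R$, since the first group of registers is produced from~$\sigma$ qubits by an isometry. By Lemma~\ref{lem-sequential}, a machine that holds~$W$ and~$\sigma$ further qubits can therefore generate~$\Gamma$, emitting~$E_1, \dotsc, E_N$ in \emph{increasing} order and ending with~$WR$.

On reading~$x_i$, our algorithm generates~$E_i$, and measures it with the measurement for~$y = x_i$ to obtain a codeword. It then applies the operations of the forward passes on this codeword to their workspaces. All this is a single channel on~$2sT$ qubits. At the end, the algorithm accepts with the measurement operator~$4^{-sT} K$.

By Eq.~\eqref{eq-gamma}, its final state is within~$2^{-9n}$, in trace norm, of the average of~$F_{x'} \otimes B_{x'}$ over the encodings of~$x$. By Theorem~\ref{thm-main}, for one pass and space~$2sT$, its acceptance probability under~$\mu_z$ is within~$2^{-10n}$ of a conical junta~$g_0(z)$ of degree at most~$512\,sT$. So~$g \eqdef 4^{sT} g_0$ approximates the acceptance probability of the bidirectional algorithm to within~$4^{sT} (2^{-9n} + 2^{-10n}) \le 2^{-n}$.
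\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-noaa}]
The classical algorithm picks~$r \in [n]$ uniformly at random, computes coordinate~$r$ of the value~$z$ of the encoded stream, and accepts if~$z_r = 1$. Its acceptance probability is~$|z|/n$, where~$|z|$ is the Hamming weight. We may assume that~$n$ is large, and that the quantum algorithms err with probability at most~$1/3$. Let~$d \eqdef 512\,sT$.

For part~1, let~$g$ be the conical junta that Theorem~\ref{thm-junta} gives for the answer~``$p(x) = 0$''. Then~$g(0^n) \ge 0.65$, and~$g(e_r) \le 0.35$ for every~$r$. A conjunction of at most~$d$ literals that is satisfied by~$0^n$ is satisfied by~$e_r$ for at least~$n-d$ values of~$r$. So~$0.35 \ge \E_r g(e_r) \ge (1 - d/n) \, g(0^n)$, and~$d = \Omega(n)$.

For part~2, accept when the estimate is within~$2\epsilon$ of~$1/2$, and let~$g$ be the resulting conical junta. Let~$\bar{g}(\theta)$ be its mean when the bits of~$z$ are independent, and each is~$1$ with probability~$1/2 + \theta$. By the Chebyshev inequality, $|z|/n$ is within~$\epsilon$ of~$1/2 + \theta$ except with probability~$1/(4n\epsilon^2) \le 0.01$. Hence~$\bar{g}(0) \ge 0.65$ and~$\bar{g}(\pm 5\epsilon) \le 0.35$.

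For a conjunction of literals on~$k \le d$ distinct variables, the product of its means at~$\theta$ and~$-\theta$ is~$(1 - 4\theta^2)^k$ times the square of its mean at~$0$. By the Cauchy-Schwarz inequality,
\[
\bar{g}(\theta) \, \bar{g}(-\theta) \quad \ge \quad (1 - 4\theta^2)^d \; \bar{g}(0)^2 \enspace .
\]
With~$\theta = 5\epsilon$, this gives~$1 - 100\,d\epsilon^2 \le (1 - 100\epsilon^2)^d \le 0.3$. So~$d = \Omega(1/\epsilon^2)$.
\end{proof}

\appendix

\section{Post-selected Teleportation}
\label{app-wiring}

\begin{proof}[Proof of Lemma~\ref{lem-wiring}]
Let~$\ket{\phi}$ be the standard maximally entangled state of two~$s$-qubit registers. Suppose registers~$RW$ are in state~$\ket{\phi}$, and~$Q$ is another~$s$-qubit register, possibly entangled with other systems. Projecting~$QR$ onto~$\ket{\phi}$ moves the contents of~$Q$ into~$W$, and multiplies the state vector by~$2^{-s}$.

Between them, the two processes have one workspace~$W^j$ and one reference~$R^j$ for each stage~$j \le i$. Add a register~$W^0$ in the initial state of~$\cA$. After the processes end, project~$W^{j-1} R^j$ onto~$\ket{\phi}$, for~$j = 1, \dotsc, i$. The~$j$th projection commutes with the isometries of stages~$j, \dotsc, i$, which act on other registers. So its effect is to feed the output of stage~$j-1$ into stage~$j$. By induction on~$j$, the register~$W^i$ and the discarded registers are left in the subnormalized state~$4^{-si} \rho_x$.

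Now measure~$W^i$ with~$\set{E_y}$. The whole procedure is a measurement of the results of the two processes, and it does not depend on~$x$. Let~$K_y$ be~$4^{si}$ times its measurement operator for the event that all the projections succeed and the outcome is~$y$. These operators have the stated properties.
\end{proof}

\section{Sequential Generation of States}

The following fact is due to Sch{\"o}n, Solano, Verstraete, Cirac, and Wolf~\cite{SSVCW05}. We include the short proof.

\begin{lemma}
\label{lem-sequential}
Let~$\ket{\Gamma}$ be a state of~$W E_1 \dotsb E_N R$, where~$R$ has~$\sigma$ qubits. Suppose that for every~$0 \le i \le N$, its Schmidt rank between~$W E_1 \dotsb E_i$ and~$E_{i+1} \dotsb E_N R$ is at most~$2^\sigma$. Then~$\ket{\Gamma}$ can be prepared from a state of~$W$ and a~$\sigma$-qubit register~$Q$, by applying channels from~$Q$ to~$E_i Q$ for~$i = 1, \dotsc, N$ in turn, and finally renaming~$Q$ as~$R$.
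\end{lemma}

\begin{proof}
Let~$\cS_i$ be the support of the reduced state of~$\Gamma$ on~$E_{i+1} \dotsb E_N R$. It has dimension at most~$2^\sigma$, so we may identify it with a subspace of~$Q$. For~$i = N$ we do so by identifying~$R$ with~$Q$. We have~$\ket{\Gamma} \in W \otimes \cS_0$, and~$\cS_{i-1} \subseteq E_i \otimes \cS_i$ for every~$i$. We start with~$\ket{\Gamma}$, viewed as a state of~$WQ$. At step~$i$ we apply the inclusion of~$\cS_{i-1}$ into~$E_i \otimes \cS_i$. This is an isometry, and we extend it arbitrarily to a channel on all of~$Q$.
\end{proof}

\end{document}
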